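\documentclass{svproc}
\usepackage{url}
\usepackage{cite}
\usepackage{amsfonts}
\usepackage{amsmath}

\begin{document}
\mainmatter
\title{Short Proofs of Convergence and Fairness under Extreme Preferential Attachment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convergence and Fairness under ExtremePA}
\institute{}
\maketitle

\begin{abstract}
A platform that recommends only its most followed content creators (CCs) settles quickly, and luck decides who wins. Ionescu, Pagan, and Hann\'ak made this precise in a model with $n$ CCs ranked by quality and $m$ users. For fixed $n$ and $m\to\infty$, the expected time to absorption tends to $2-1/n$, and the probability of a fair outcome tends to $1/n!$. We give a simpler, self-contained proof, which also yields error rates. It replaces the classification of the states of the Markov chain by one observation: a user who has been shown the best of the currently most followed CCs never follows anybody new. The same authors state that the process is fair in expectation, and write out a proof for $n=2$. We prove this for all $n$ and $m$ by a reflection argument.
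\end{abstract}

\section{Introduction}

The audience of a content creator (CC) depends both on the quality of their work and on the recommender system (RS) that shows it to users. Pagan et al.~\cite{pagan} modeled this by letting users follow a recommended CC only when that CC improves on everybody they already follow. Ionescu, Pagan, and Hann\'ak~\cite{iph} studied the model under ExtremePA, an RS that shows only the most followed CCs. Their main result is that ExtremePA converges fast, but usually to an unfair network. With a fixed number $n$ of CCs and $m\to\infty$ users, the expected time to absorption tends to $2-1/n$ \cite[Theorem~4]{iph}. The outcome is fair to the best CC with limiting probability $1/n$, and to all CCs with limiting probability $1/n!$ \cite[Corollaries~2 and~3]{iph}. In expectation, however, the follower counts are ordered by quality \cite[Theorem~5]{iph}.

These statements are easy to see if the first round has a single winner. The difficulty lies in ties, which are rare but could last long enough to affect the expected time. The proof in \cite{iph} (a) establishes an invariant of the reachable states, (b) uses it to characterize the absorbing states, (c) groups the states into classes for a first-step analysis, and (d) bounds the expected absorption time from every reachable tied state by a constant, a step sketched in a footnote.

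Our proof needs none of these four steps, because it never asks how a tie is broken. The set of most followed CCs can only shrink, so a user who is shown its best member has nothing left to gain. Hence the process ends within $O(\log m)$ rounds with high probability, whether or not there are ties. Since a first-round tie has probability $O(m^{-1/2})$, ties are negligible. For fixed $n$, this gives the three limits above with error rates (Theorem~\ref{thm:time} and Corollary~\ref{cor:post}). A separate argument proves fairness in expectation for every $n$ and $m$ (Theorem~\ref{thm:ante}). That argument is longer than the computation in \cite{iph}, which treats only $n=2$.

\section{Related Work}

\paragraph{Networks.} In the quality-based model of \cite{pagan}, the process ends once every user has met the best CC. Our bound on the absorption time adapts this idea, with the best CC that can still be recommended in place of the best CC overall. Xu et al.~\cite{xu} compare the inequality produced by quality-based and popularity-based link formation.

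\paragraph{Fairness.} The closest work is \cite{iph}, whose ex-ante and ex-post metrics build on Myerson~\cite{myerson}. From \cite{iph} we keep the idea of discarding first-round ties and appealing to symmetry, and the observation that a sole leader collects all users who follow nobody better. The shrinking of the set of leaders is also implicit in the proof of Lemma~1 there. The same authors extend their study to a family of RSs in \cite{luck}, where ExtremePA is again described through classes of states (Fig.~4 there). We did not have the full text of \cite{luck}, so our comparisons of proofs refer to \cite{iph}. Jaoua et al.~\cite{jaoua} improve fairness by balancing the orders in which users see CCs.

\paragraph{Probabilistic Tools.} Lemma~\ref{lem:tail} uses the union bound familiar from coupon collecting \cite[Section~2.2]{lp}. Lemma~\ref{lem:reflect} is modeled on the reflection principle for random walks \cite[Chapter~III]{feller}. Both are proved in full below.

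\section{Model}

We use the model of \cite{iph}. There are $m\geq1$ users and $n\geq2$ creators $CC_1,\dots,CC_n$, listed in strictly decreasing order of quality. We identify a CC with its index, so smaller means better. The network $A^t$ records who follows whom at time $t$. It starts empty, and round $t\geq1$ turns $A^{t-1}$ into $A^t$. Let $a_i^t$ be the number of followers of $CC_i$ at time $t$. The \emph{leaders} at time $t$ are the members of
\[
L^t=\{i : a_i^t=\max\nolimits_k a_k^t\}.
\]

\subsection{Recommendation Function}

In each round, every user receives one recommendation, and these are independent given the past. Under \emph{ExtremePA}, a recommendation in round $t$ is uniform on $L^{t-1}$. In particular, the first round is uniform on all CCs. We work with ExtremePA everywhere except in Proposition~\ref{prop:explore}. That result concerns the two exploratory RSs of \cite{iph}, which recommend $i$ with probability $1/n$ (\emph{UR}) or with probability proportional to $a_i^{t-1}+1$ (\emph{PA}).

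A user \emph{accepts} a recommended CC, i.e., starts following them, iff that CC is strictly better than all the user's current followees. Links are never removed. A user therefore always follows the best CC they have been shown, and so \emph{a recommendation is accepted iff it is strictly better than all earlier recommendations to the same user}.

\subsection{Metrics of Interest}

A state of the Markov chain $(A^t)_{t\geq0}$ is \emph{absorbing} if the chain cannot leave it. The \emph{time to absorption} $T$ is the first $t$ for which $A^t$ is absorbing. The counts are nondecreasing and bounded, so they have final values $a_i^\infty$. Fairness is measured in two ways.
\begin{itemize}
\item \emph{Ex-post.} The outcome is \emph{fair} if $a_1^\infty\geq\dots\geq a_n^\infty$. It is \emph{$CC_i$-fair} if fewer than $i$ CCs end with strictly more followers than $CC_i$.
\item \emph{Ex-ante.} The process is \emph{ex-ante fair} if $\mathbb{E}[a_1^\infty]\geq\dots\geq\mathbb{E}[a_n^\infty]$.
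\end{itemize}
Asymptotic statements refer to fixed $n$ and $m\to\infty$, and implied constants may depend on $n$. We write $\mathbb{E}[X;B]$ for $\mathbb{E}[X\mathbf{1}_B]$.

\section{Results}

Subsection~\ref{sec:abs} bounds the tail of $T$, Subsection~\ref{sec:time} finds the limit of its mean, and Subsection~\ref{sec:fair} treats fairness. As in \cite{iph}, a summary and a take-away precede the proofs in each part.

\subsection{An Absorbing Markov Chain}
\label{sec:abs}

\emph{Summary.} A CC that falls behind never recovers (Lemma~\ref{lem:shrink}). As a result, the chain is absorbed, and $T$ has a geometric tail (Lemma~\ref{lem:tail}).

\emph{Take-away.} Absorption can be checked one user at a time, without knowing which CC wins or when.

\begin{lemma}
\label{lem:shrink}
A CC that is not a leader at time $t$ is never again a leader and gains no more followers.
\end{lemma}
\begin{proof}
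Such a CC is not recommended in the next round, so its count stays the same, while the maximum count cannot decrease. Now iterate. \qed
\end{proof}

\begin{lemma}
\label{lem:tail}
For every integer $t\geq0$, $\mathbb{P}(T>t)\leq m(1-1/n)^t$.
\end{lemma}
\begin{proof}
Call a user \emph{settled} once, in some round $s$, they have been recommended the best leader $\min L^{s-1}$. By Lemma~\ref{lem:shrink}, no better CC can be recommended later, so a settled user accepts nothing more. Thus the state is absorbing once all users are settled. Whatever the past, a given user is recommended the best leader in round $s$ with probability $1/|L^{s-1}|\geq1/n$. This user is therefore unsettled after $t$ rounds with probability at most $(1-1/n)^t$. Sum over the users. \qed
\end{proof}

\subsection{Expected Time to Absorption}
\label{sec:time}

\emph{Summary.} Let $G$ be the event that the first-round counts $a_1^1,\dots,a_n^1$ are positive and pairwise distinct, and let $q=\mathbb{P}(G^c)$. Lemma~\ref{lem:ties} shows that $q$ is small, and Theorem~\ref{thm:time} combines this with Lemma~\ref{lem:tail}.

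\emph{Take-away.} Since $q$ decays like a power of $m$, a logarithmic bound on the duration of the exceptional runs is enough.

\begin{lemma}
\label{lem:ties}
For fixed $n$, $q=O(m^{-1/2})$.
\end{lemma}
\begin{proof}
Each count is zero with probability $(1-1/n)^m$. For $i\neq j$, the sum $S=a_i^1+a_j^1$ is $\mathrm{Bin}(m,2/n)$, and given $S$ the count $a_i^1$ is $\mathrm{Bin}(S,1/2)$. Two elementary binomial estimates\footnote{First, $\big(\binom{2k}{k}4^{-k}\big)^2=\prod_{l=1}^k\big(\frac{2l-1}{2l}\big)^2\leq\prod_{l=1}^k\frac{2l-1}{2l+1}=\frac1{2k+1}$. Second, if $S\sim\mathrm{Bin}(m,p)$, then the identity $\frac1{s+1}\binom ms=\frac1{m+1}\binom{m+1}{s+1}$ gives $\mathbb{E}\big[\frac1{S+1}\big]\leq\frac1{(m+1)p}$.} and Jensen's inequality give
\[
\mathbb{P}(a_i^1=a_j^1)\leq\mathbb{E}\left[\frac1{\sqrt{S+1}}\right]
\leq\sqrt{\mathbb{E}\left[\frac1{S+1}\right]}\leq\sqrt{\frac n{2(m+1)}}.
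\]
Sum over the $n$ counts and the $\binom n2$ pairs. \qed
\end{proof}

\begin{theorem}
\label{thm:time}
Under ExtremePA, for fixed $n$ and $m\to\infty$,
\[
\mathbb{E}[T]=2-\frac1n+O\left(\frac{\log m}{\sqrt m}\right).
\]
\end{theorem}
\begin{proof}
On $G$ there is a single leader $w$ at time $1$, and by symmetry $w$ is uniform given $G$. Round $2$ recommends $w$ to everybody and so settles everybody. If $w=n$, nobody accepts, and $T=1$. If $w<n$, the $a_n^1>0$ followers of $CC_n$ accept, and $T=2$. Hence $\mathbb{E}[T;G]=(1-q)(2-1/n)$.

For the remaining runs, take $s=\lceil 2n\ln m\rceil$. By Lemma~\ref{lem:tail},
\[
\mathbb{E}[T;G^c]\leq sq+\sum_{t\geq s}\mathbb{P}(T>t)\leq sq+mn(1-1/n)^s\leq sq+\frac nm.
\]
Lemma~\ref{lem:ties} completes the proof. \qed
\end{proof}

\subsection{Fairness for Content Creators}
\label{sec:fair}

\emph{Summary.} Corollary~\ref{cor:post} reads off the ex-post probabilities from the first round, including the linear dependence on $i$ seen in the simulations of \cite{iph}. Proposition~\ref{prop:explore} records the contrast with UR and PA. Lemma~\ref{lem:reflect} and Theorem~\ref{thm:ante} then prove ex-ante fairness for all $m$ and $n$, using only Lemma~\ref{lem:shrink}.

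\emph{Take-away.} With many users, the final ranking under ExtremePA is nearly uniformly random. Quality matters in expectation because a better CC gains more from the same luck.

\begin{corollary}
\label{cor:post}
Under ExtremePA, for fixed $n$, the outcome is fair with probability $1/n!+O(m^{-1/2})$, and $CC_i$-fair with probability $i/n+O(m^{-1/2})$.
\end{corollary}
\begin{proof}
On $G$, only the single leader gains followers after round $1$, so the strict ranking at time $1$ is final. By symmetry, given $G$ it is uniform over all $n!$ rankings. Exactly one of these is fair, and a fraction $i/n$ of them put $CC_i$ in the top $i$. Now apply Lemma~\ref{lem:ties}. \qed
\end{proof}

\begin{proposition}
\label{prop:explore}
Under UR or PA, the outcome is $CC_i$-fair with probability one iff $i\in\{1,n\}$.
\end{proposition}
\begin{proof}
Whatever the past, each user is recommended each CC with probability at least $1/(n(m+1))$. So almost surely everybody ends up following $CC_1$, which gives $CC_1$-fairness. Every outcome is $CC_n$-fair by definition. For $1<i<n$, with positive probability all users are shown $n,n-1,\dots,1$ in this order, with $i$ skipped. Then $CC_i$ ends with no followers, while the other $n-1\geq i$ CCs have $m$ each. \qed
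\end{proof}

We return to ExtremePA. When $m$ is large in terms of $n$, ex-ante fairness is immediate. On $G$ we have $a_i^\infty=a_i^1+\mathbf{1}_{\{w=i\}}\sum_{k>i}a_k^1$, so Lemma~\ref{lem:ties} and the law of large numbers give $\mathbb{E}[a_i^\infty]/m\to 1/n+(n-i)/n^2$, which strictly decreases in $i$.

To cover every $m$, we pair each run in which a CC overtakes the next better one with a run in which their luck is exchanged. Let $\omega$ consist of an independent, uniformly random ordering of the CCs for each user and each round, and recommend to each user the first leader in their ordering for that round. This generates ExtremePA.

Fix $i<n$ and put $j=i+1$. Let $D_t$ be the event that the counts of $i$ and $j$ first differ at time $t$, with $a_i^t<a_j^t$. Define $U_t$ in the same way, with $a_i^t>a_j^t$. The events $D_1,U_1,D_2,U_2,\dots$ are pairwise disjoint. Let $\phi_t$ exchange $i$ and $j$ in all orderings of rounds $t,t+1,\dots$. This is a measure-preserving involution.

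\begin{lemma}
\label{lem:reflect}
Let $\omega\in D_t$. Write $a$ for the counts in the run $\omega$, and $b$ for the counts in the run $\phi_t(\omega)$. Then $\phi_t(\omega)\in U_t$, $b_j^\infty\leq a_i^\infty$, and $b_i^\infty\geq a_j^\infty$.
\end{lemma}
\begin{proof}
Call a round $s\geq t$ \emph{mirrored} if the leader sets of the two runs at time $s-1$ correspond under the exchange $i\leftrightarrow j$. In such a round, each user's two recommendations correspond in the same way. Round $t$ is mirrored: the runs agree up to time $t-1$, when $j$ is a leader (it gains followers in round $t$ of $\omega$) and $i$ is tied with $j$.

Suppose that rounds $t,\dots,s$ are mirrored. Up to time $s$, a user's recommendations in the two runs then differ only by exchanges of $i$ and $j$. As $i$ and $j$ are adjacent in quality, this does not affect whether any third CC is accepted. Nor does it affect whether the user is \emph{open}, by which we mean that all their recommendations so far were worse than $j$. Only open users accept $j$, and an open user who is shown $i$ accepts it. So a user who accepts $j$ in one run during these rounds accepts $i$ in the other run. Since $a_i^{t-1}=a_j^{t-1}=b_i^{t-1}=b_j^{t-1}$, we obtain
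\begin{equation}
\label{eq:mirror}
b_i^s\geq a_j^s,\qquad b_j^s\leq a_i^s,\qquad b_k^s=a_k^s\quad(k\neq i,j).
\end{equation}

Taking $s=t$ gives $b_j^t\leq a_i^t<a_j^t\leq b_i^t$, so $\phi_t(\omega)\in U_t$. By Lemma~\ref{lem:shrink}, from time $t$ on, $i$ is never a leader in $\omega$ and $j$ is never a leader in $\phi_t(\omega)$. In particular, $b_j^\infty=b_j^t\leq a_i^t=a_i^\infty$.

It remains to prove $b_i^\infty\geq a_j^\infty$. If $b_i^s=a_j^s$ in \eqref{eq:mirror}, then the counts of all possible leaders correspond, and round $s+1$ is mirrored too. So either this equality holds for all $s\geq t$, and we are done, or there is an $s$ such that rounds $t,\dots,s$ are mirrored and $b_i^s>a_j^s$. At such a time $s$ there are two cases.
\begin{itemize}
\item If $j$ is not a leader in $\omega$, then $a_j^\infty=a_j^s<b_i^\infty$.
\item If $j$ is a leader in $\omega$, then \eqref{eq:mirror} makes $i$ the only leader in $\phi_t(\omega)$. In round $s+1$ it gains all users who are open at time $s$. These are the only users that $j$ can still gain in $\omega$, so again $a_j^\infty<b_i^\infty$. \qed
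\end{itemize}
\end{proof}

\begin{theorem}
\label{thm:ante}
ExtremePA is ex-ante fair for all $n\geq2$ and $m\geq1$. More generally, $\mathbb{E}[f(a_1^\infty)]\geq\dots\geq\mathbb{E}[f(a_n^\infty)]$ for every nondecreasing $f:\{0,\dots,m\}\to\mathbb{R}$.
\end{theorem}
\begin{proof}
With $j=i+1$ as above, let $\Delta=f(a_i^\infty)-f(a_j^\infty)$. Outside $\bigcup_tD_t$ we have $\Delta\geq0$, because either the two counts never differ, or $j$ falls behind $i$ and stays behind by Lemma~\ref{lem:shrink}. By Lemma~\ref{lem:reflect}, the events $D_t$ and $\phi_t(D_t)\subseteq U_t$, for $t\geq1$, are all disjoint, and $\Delta+\Delta\circ\phi_t\geq0$ on $D_t$. Since $\Delta$ is bounded and $\phi_t$ preserves probabilities,
\[
\mathbb{E}[\Delta]\geq\sum_{t\geq1}\big(\mathbb{E}[\Delta;D_t]+\mathbb{E}[\Delta;\phi_t(D_t)]\big)
=\sum_{t\geq1}\mathbb{E}[\Delta+\Delta\circ\phi_t;D_t]\geq0.
\]
Ex-ante fairness is the case $f(x)=x$. \qed
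\end{proof}

\section{Conclusion}

The results of Ionescu, Pagan, and Hann\'ak on the absorption time and the fairness of ExtremePA can be proved without describing its absorbing states. Because the set of leaders only shrinks, each user is settled after a waiting time with a geometric tail. For fixed $n$ and $m\to\infty$, this makes first-round ties negligible, and symmetry then gives the limits $2-1/n$, $i/n$, and $1/n!$. The same monotonicity, together with a reflection at the first time two adjacent CCs separate, shows that the final follower counts are stochastically ordered by quality for all $n$ and $m$.

\end{document}
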